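# Convergence of Once-Shuffled Coordinate Descent and SOR on General Positive Definite Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze cyclic coordinate descent (CD) with a relaxation parameter on the sum of a positive definite quadratic and a separable convex function, such as the LASSO with independent columns. The order of the coordinates is drawn at random once and then kept. The $n\times n$ Hessian is arbitrary and is scaled to unit diagonal. Let $\mu\le L$ be its extreme eigenvalues and $V\in[1,1/\mu]$ the largest diagonal entry of its inverse. We prove that, with high probability, a suitable relaxation reduces the objective gap by a factor $\epsilon$ in $O(L\sqrt{V/\mu}\,\log^{3/2}n\,\log(1/\epsilon))$ passes from any feasible start. For bounded $L$ and $V$ this is, up to logarithms, the square-root acceleration that the theory of successive over-relaxation (SOR) gives for specially structured linear systems. Apart from logarithms, no order and relaxation can improve the worst-case dependence on $\mu$, $L$ and $V$. We also prove that if $\mu VL^2\log^5n\to0$, then with high probability the Gauss-Seidel matrix has spectral radius $1-(2+o(1))\mu$. For a LASSO with more columns than rows, the bounds apply after finitely many passes to the equicorrelated columns, provided these are independent.

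## 1 Introduction

Cyclic coordinate descent is a standard solver for the LASSO problem

$$\min_{\mathbf x}\ \tfrac12\|A\mathbf x-\mathbf b\|^2+\lambda\|\mathbf x\|_1. \tag{1}$$

We study it on the wider class of problems

$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)=\tfrac12\mathbf x^TH\mathbf x-\mathbf c^T\mathbf x+g(\mathbf x),\qquad g(\mathbf x)=\sum_i g_i(x_i), \tag{2}$$

where $H$ is symmetric positive semidefinite with unit diagonal and each $g_i$ is proper, closed and convex. The class also contains linear systems, box-constrained quadratic programs and obstacle problems.

[Tao *et al.*, 2015] showed that in their final regimes on (1), CD is a Gauss-Seidel iteration and ISTA is a Richardson iteration for one linear system. They found CD much faster in experiments and attributed this to preconditioning. The advantage cannot hold for every matrix, since [Sun and Ye, 2021] give one on which cyclic CD is slower than gradient descent by a factor of order $n$, in every order. Two questions remain: for which matrices is CD fast, and how much more can relaxation gain?

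Sharp answers are known under structural hypotheses. Let $\mu$ and $L$ be the extreme eigenvalues of $H\succ0$, and let $g=0$. For consistently ordered matrices, [Young, 1954] proved that Gauss-Seidel has rate $(1-\mu)^2$ and that tuned SOR needs only about $\mu^{-1/2}$ passes. Kahan extended the square-root gain to Stieltjes matrices in any order [Kahan, 1958; Varga, 2000]. A norm condition on the triangular part of $H$ also suffices [Hackbusch, 2016]. For 2-cyclic matrices and M-matrices, [Gürbüzbalaban *et al.*, 2017] showed that cyclic CD beats randomized CD. [Peng and Yin, 2024] obtain acceleration from step sizes alone for two blocks of variables.

For general matrices, the SOR bounds of [Oswald, 1994] and their versions for shuffled orders [Oswald and Zhou, 2017] are at best of order $L/\mu$ passes. Recent work on random permutations [Lee and Wright, 2019; arXiv:2612.09654] concerns a new permutation in every pass. Projected SOR converges [Cryer, 1971], and CD identifies the active set and then converges linearly [Klopfenstein *et al.*, 2020]. We know of no earlier bound showing that relaxation improves the dependence on $\mu$ without a hypothesis on the signs, sparsity pattern or triangular part of $H$.

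We show that one random shuffle can replace these hypotheses. The deciding quantity is

$$V=\max_i\,(H^{-1})_{ii},$$

the largest variance inflation factor of the design. Tuned CD needs about $L\sqrt{V/\mu}$ passes, globally and for every separable $g$. Up to logarithms, this improves $L/\mu$ by the factor $1/\sqrt{\mu V}$, which is large when the lowest eigenvectors are few and spread over many coordinates. When $\mu VL^2$ is small enough, unrelaxed CD obeys Young's law $1-2\mu$ to first order. Methods with momentum need only about $\mu^{-1/2}$ passes for every $V$ [Lin *et al.*, 2015]. Our subject is the classical iteration, which has no momentum term.

Section 2 fixes notation and lists the quoted results. Section 3 bounds the rate for any fixed order in terms of one constant, and Section 4 bounds that constant for a shuffled order. Section 5 contains examples and a matching lower bound, and Section 6 concludes.

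## 2 Preliminaries

### 2.1 Notation and optimality condition

Throughout, $n\ge2$, and $H\succ0$ unless stated otherwise. We write $\|\mathbf x\|_H^2=\mathbf x^*H\mathbf x$, denote the unit vectors by $\mathbf e_i$, and denote the spectral radius by $\rho(\cdot)$. The unit diagonal and the bound $1/\mu\le\operatorname{tr}H^{-1}\le nV$ give

$$\mu\le1\le L,\qquad V\ge1,\qquad 1/n\le\mu V\le1. \tag{3}$$

A minimizer $\mathbf x^\star$ of (2) satisfies $\boldsymbol\xi^\star:=\mathbf c-H\mathbf x^\star\in\partial g(\mathbf x^\star)$. With $\mathbf y=\mathbf x-\mathbf x^\star$, the objective gap is

$$\phi:=F(\mathbf x)-F(\mathbf x^\star)=\tfrac12\|\mathbf y\|_H^2+d,\qquad d:=g(\mathbf x)-g(\mathbf x^\star)-\langle\boldsymbol\xi^\star,\mathbf y\rangle\ge0. \tag{4}$$

### 2.2 Orders and binary digits

Given an order of the indices, let $\operatorname{sgn}(i,j)$ be $+1$ if $i$ comes after $j$, $-1$ if it comes before, and $0$ if $i=j$. For a matrix $M$, let $\operatorname{sgn}\circ M$ have entries $\operatorname{sgn}(i,j)M_{ij}$.

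Suppose the order is the lexicographic order of distinct strings $(s_{i,1},\dots,s_{i,J})\in\{-1,1\}^J$. Put $D_\ell=\operatorname{diag}(s_{1,\ell},\dots,s_{n,\ell})$. Let $M_\ell$ keep the entry $M_{ij}$ when the strings of $i$ and $j$ agree before position $\ell$, and be zero elsewhere. Then

$$\operatorname{sgn}\circ M=\tfrac12\sum_{\ell=1}^J(D_\ell M_\ell-M_\ell D_\ell), \tag{5}$$

because only the first position where two strings differ contributes to their entry. Each $M_\ell$ is a direct sum of principal submatrices of $M$, so $\|M_\ell\|\le\|M\|$. Hence $\|\operatorname{sgn}\circ M\|\le J\|M\|$, the familiar logarithmic bound on triangular truncation. Any order can be encoded with $J=\lceil\log_2n\rceil$.

### 2.3 Quoted results

**(F1)** [Gohberg *et al.*, 1982, Chapter 12]. If $\tau^2I+\tau B_1+B_0$ has Hermitian coefficients and is positive semidefinite for all real $\tau$, then it equals $(\tau I+M)^*(\tau I+M)$ for some complex square matrix $M$.

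**(F2)** [Tropp, 2012, Corollary 3.3 and Lemma 4.3]. For fixed Hermitian matrices $B,X_i$ and independent uniform signs $s_i$,
$$\mathbb E\operatorname{tr}\exp\Big(B+\sum_is_iX_i\Big)\le\operatorname{tr}\exp\Big(B+\tfrac12\sum_iX_i^2\Big).$$

**(F3)** [McDiarmid, 1989]. If a function of independent variables changes by at most $c_j$ when the $j$-th variable changes, then it exceeds its mean by $r$ with probability at most $\exp(-2r^2/\sum_jc_j^2)$.

**(F4)** Let $Z_0$ be normal, with an eigenvalue $\zeta_0$ at distance more than $2\|Z_1\|$ from its other eigenvalues. Then $Z_0+Z_1$ has an eigenvalue within $\|Z_1\|$ of $\zeta_0$. This is the Bauer-Fike theorem combined with continuity of eigenvalues along $Z_0+tZ_1$.

## 3 Convergence of CD in a Fixed Order

### 3.1 CD as a Matrix Recurrence

Fix an order and a relaxation parameter $\omega\in(0,2)$. The start $\mathbf x^{[0]}$ always satisfies $F(\mathbf x^{[0]})<\infty$.

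> **Algorithm 1: One pass of relaxed CD**
> Start with $\mathbf x=\mathbf x^{[k]}$.
> For each $i$ in the fixed order, replace $x_i$ by $\operatorname{prox}_{\omega g_i}\big(x_i-\omega(H\mathbf x-\mathbf c)_i\big)$.
> Return $\mathbf x^{[k+1]}=\mathbf x$.

The choice $\omega=1$ is exact coordinate minimization. The case $g=0$ is SOR, and indicator functions of intervals give projected SOR. Define

$$\alpha=\frac1\omega-\frac12>0,\qquad S=\tfrac12\operatorname{sgn}\circ H.$$

The matrix $S$ is real and skew-symmetric. We mark quantities after a pass by $+$, and write $\Delta=\mathbf y^+-\mathbf y$ and $\bar{\mathbf y}=\tfrac12(\mathbf y+\mathbf y^+)$.

**Lemma 3.1** *Let $H\succeq0$, and let $\mathbf x^\star$ be a minimizer. There is $\boldsymbol\xi\in\partial g(\mathbf x^+)$ with*

$$(\alpha I+S)\Delta+H\bar{\mathbf y}+\boldsymbol\xi-\boldsymbol\xi^\star=0. \tag{6}$$

*Moreover,*

$$\phi-\phi^+\ge\alpha\|\Delta\|^2. \tag{7}$$

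**Proof.** The optimality condition for the update of coordinate $i$ is
$$\Delta_i/\omega+(H\mathbf x-\mathbf c)_i+\sum_{j\text{ before }i}H_{ij}\Delta_j+\xi_i=0,$$
where $\mathbf x$ is the iterate at the start of the pass and $\xi_i\in\partial g_i(x_i^+)$. The sum is the $i$-th entry of $(S+\frac12(H-I))\Delta$, which gives (6).

Now take the inner product of (6) with $\Delta$. We have $\langle\Delta,S\Delta\rangle=0$ and $\langle\Delta,H\bar{\mathbf y}\rangle=\frac12\|\mathbf y^+\|_H^2-\frac12\|\mathbf y\|_H^2$. Convexity gives $\langle\boldsymbol\xi-\boldsymbol\xi^\star,\Delta\rangle\ge d^+-d$. This proves (7). □

The order enters (6) only through $S$. We measure it by the *skew constant*

$$\beta=\max_{0\ne\mathbf z\in\mathbb C^n}\frac{|\mathbf z^*S\mathbf z|^2}{\|\mathbf z\|_H^2\,\|\mathbf z\|^2}. \tag{8}$$

Call a number $\sigma$ *admissible* if $\sigma\ge\sqrt\mu\,(2\sqrt\beta+\sqrt L)$.

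### 3.2 Global Linear Convergence

The constant $\beta$ controls only the quadratic form of $S$. The next lemma turns this into a bilinear bound by adding a symmetric matrix. This use of spectral factorization is borrowed from the Kalman-Yakubovich-Popov lemma of control theory.

**Lemma 3.2** *There is a real symmetric matrix $P$ such that, for all real $\mathbf u,\mathbf v$,*
$$|\mathbf u^T(S+P)\mathbf v|\le\sqrt\beta\,\|\mathbf u\|_H\|\mathbf v\|.$$

**Proof.** If $\beta=0$, then $S=0$ and we take $P=0$. Otherwise, (8) and the discriminant test show that $H+\tau\,\mathrm iS+\frac\beta4\tau^2I\succeq0$ for all real $\tau$. By (F1) there is $M$ with
$$H=\tfrac\beta4M^*M,\qquad \mathrm iS=\tfrac\beta4(M+M^*).$$
Put $B=-\frac{\mathrm i\beta}2M^*$. Then $B-B^*=2S$, so the entrywise real part of $B$ has the form $S+P$ with $P$ symmetric. Finally,
$$|\mathbf u^T(S+P)\mathbf v|\le|\mathbf u^TB\mathbf v|\le\tfrac\beta2\|M\mathbf u\|\|\mathbf v\|=\sqrt\beta\,\|\mathbf u\|_H\|\mathbf v\|.\qquad\square$$

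**Theorem 3.3** *Let $H\succ0$ and let $\sigma$ be admissible. For every $\mathbf c$, $g$, $\omega\in(0,2)$ and $k\ge0$,*

$$\phi^{[k]}\le7\Big(1+\frac1N\Big)^{-k}\phi^{[0]},\qquad N=\frac{(\alpha+\sigma)^2}{2\alpha\mu}. \tag{9}$$

*The choice $\alpha=\sigma$ gives $N=2\sigma/\mu$.*

**Proof.** Set
$$\gamma=\frac{\sigma}{2\sqrt\mu},\qquad \eta=\frac{\sigma}{2\alpha},\qquad \theta=\frac{\eta}{1+2\eta}<\frac12,\qquad K=\frac{\gamma^2}{2\theta\alpha}=\frac{\alpha}{2\mu}\,\eta(1+2\eta).$$
Then $\gamma\ge\sqrt\beta+\frac12\sqrt L$ and $N=\frac{\alpha}{2\mu}(1+2\eta)^2$. With $P$ from Lemma 3.2, define
$$Q=\tfrac\alpha2\|\mathbf y\|^2-\tfrac12\mathbf y^TP\mathbf y,\qquad \Phi=Q+K\phi,\qquad \psi=(1-\theta)\|\mathbf y\|_H^2+d.$$
By (4), $\phi\le\psi\le2\phi$.

*Decrease of $\Phi$.* Take the inner product of (6) with $\mathbf y^+=\bar{\mathbf y}+\frac12\Delta$. The four terms satisfy

$$\begin{aligned}
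\alpha\langle\mathbf y^+,\Delta\rangle&\ge\tfrac\alpha2(\|\mathbf y^+\|^2-\|\mathbf y\|^2),\\
\langle\mathbf y^+,S\Delta\rangle&=\langle\bar{\mathbf y},(S+P)\Delta\rangle-\tfrac12(\mathbf y^{+T}P\mathbf y^+-\mathbf y^TP\mathbf y),\\
\langle\mathbf y^+,H\bar{\mathbf y}\rangle&\ge\|\mathbf y^+\|_H^2-\tfrac12\sqrt L\,\|\mathbf y^+\|_H\|\Delta\|,\\
\langle\mathbf y^+,\boldsymbol\xi-\boldsymbol\xi^\star\rangle&\ge d^+.
\end{aligned}$$

Apply Lemma 3.2, together with $\|\bar{\mathbf y}\|_H\le\|\mathbf y^+\|_H+\frac12\sqrt L\|\Delta\|$ and $\frac12\sqrt{\beta L}\le\gamma^2/4$. This yields
$$Q^+-Q+\|\mathbf y^+\|_H^2+d^+\le\gamma\|\mathbf y^+\|_H\|\Delta\|+\tfrac{\gamma^2}4\|\Delta\|^2\le\theta\|\mathbf y^+\|_H^2+\tfrac{\gamma^2}{2\theta}\|\Delta\|^2.$$
By (7), the last term is at most $K(\phi-\phi^+)$. Hence

$$\Phi^++\psi^+\le\Phi. \tag{10}$$

*Size of $\Phi$.* Lemma 3.2 gives $|\mathbf y^TP\mathbf y|\le\gamma\|\mathbf y\|_H\|\mathbf y\|$. Thus $Q\ge-\frac{\gamma^2}{8\alpha}\|\mathbf y\|_H^2$. Since $K\ge\gamma^2/\alpha$, it follows that $\Phi\ge0$. In the other direction, $\|\mathbf y\|^2\le\|\mathbf y\|_H^2/\mu$ gives
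$$\Phi\le\frac{\alpha}{2\mu}\Big(1+\eta+\frac{\eta(1+2\eta)}2\Big)\|\mathbf y\|_H^2+Kd\le N\psi,$$
because $N(1-\theta)=\frac{\alpha}{2\mu}(1+\eta)(1+2\eta)$ and $K\le N$.

*Conclusion.* These bounds and (10) give $\Phi^{[k]}\le(1+1/N)^{-k}\,2N\phi^{[0]}$. Let $m=\lceil N\rceil$. Summing (10) over $m$ passes and using that $\phi$ is nonincreasing, we get $m\,\phi^{[k+m]}\le\Phi^{[k]}$. Therefore
$$\phi^{[k+m]}\le2(1+1/N)^{-k}\phi^{[0]}.$$
We have $N\ge2\sigma/\mu\ge2$, so $2(1+1/N)^m\le2(3/2)^3<7$. This proves (9) for indices at least $m$. For smaller indices it follows from monotonicity. □

### 3.3 Spectral Properties

For $g=0$, equation (6) reads $\mathbf y^+=T_\omega\mathbf y$ with
$$T_\omega=(\alpha I+S+\tfrac12H)^{-1}(\alpha I+S-\tfrac12H).$$
Put
$$Z=\alpha H^{-1}+W,\qquad W=H^{-1/2}SH^{-1/2}.$$
The matrix $T_\omega$ is similar to $(Z+\frac12I)^{-1}(Z-\frac12I)$, so its eigenvalues are $(\zeta-\frac12)/(\zeta+\frac12)$ for the eigenvalues $\zeta$ of $Z$. Since $W$ is skew, $0<\operatorname{Re}\zeta\le\alpha/\mu$. Each such $\zeta$ therefore gives the two bounds

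$$1-\rho(T_\omega)\le\frac1{\operatorname{Re}\zeta},\qquad 1-\rho(T_\omega)\le\frac{2\operatorname{Re}\zeta}{|\zeta+\frac12|^2}. \tag{11}$$

**Theorem 3.4** *For admissible $\sigma$,*

$$\frac{\mu\alpha}{(\alpha+2\sigma)^2}\ \le\ 1-\rho(T_\omega)\ \le\ \frac{\mu}{\alpha-\frac12\sigma\lceil\log_2n\rceil}, \tag{12}$$

*where the right inequality requires a positive denominator.*

**Proof.** Theorem 3.3 with $g=0$ gives $\rho^2\le N/(N+1)$, so $1-\rho\ge1/(2N+2)$. Since $\mu\le\sigma$, we have $2N+2\le(\alpha+2\sigma)^2/(\alpha\mu)$. This is the left inequality.

For the right one we follow an argument of [Kahan, 1975]. The matrix $W$ is normal, so (8) gives
$$\|W\|=\max_{\mathbf z\neq0}\frac{|\mathbf z^*S\mathbf z|}{\|\mathbf z\|_H^2}\le\sqrt{\beta/\mu}\le\frac{\sigma}{2\mu}.$$
Take a Schur form $U^*ZU=\Gamma+R$, with $\Gamma$ diagonal and $R$ strictly upper triangular. Its Hermitian and skew-Hermitian parts are
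$$U^*(\alpha H^{-1})U=\operatorname{Re}\Gamma+\tfrac12(R+R^*),\qquad U^*WU=\mathrm i\operatorname{Im}\Gamma+\tfrac12(R-R^*).$$
Thus $\frac12(R+R^*)=-\operatorname{sgn}\circ(U^*WU)$ in the natural order. By (5), this matrix has norm at most $\lceil\log_2n\rceil\|W\|$. Some eigenvalue of $Z$ therefore has $\operatorname{Re}\zeta\ge\alpha/\mu-\lceil\log_2n\rceil\sigma/(2\mu)$. Now apply (11). □

## 4 Convergence of CD in a Shuffled Order

### 4.1 The Skew Constant of a Random Order

The classical norm condition does not help for a random order. It asks that $\|(S\pm\frac12H)\mathbf u\|^2$ be at most a moderate multiple of $\|\mathbf u\|_H^2$ [Hackbusch, 2016]. Let $\mathbf u$ be a real unit eigenvector for $\mu$. For distinct $i,j,j'$, the signs $\operatorname{sgn}(i,j)$ and $\operatorname{sgn}(i,j')$ have correlation $1/3$. Hence
$$\mathbb E\|S\mathbf u\|^2\ge\tfrac1{12}\|(H-I)\mathbf u\|^2=\tfrac1{12}(1-\mu)^2.$$
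Since $S\mathbf u\perp\mathbf u$, the multiple is on average at least of order $1/\mu$ when $\mu$ is small. The quadratic form in (8) can be far smaller.

**Theorem 4.1** *Let $H\succ0$ have unit diagonal, let $0<\delta<1$, and put $\Lambda=\log_2(2n/\delta)$. For a uniformly random order, with probability at least $1-\delta$,*
$$\beta\le10\,VL\,(L+7\Lambda)\,\Lambda^2.$$

**Proof.** Give each index an infinite string of independent uniform signs $s_{i,\ell}$, and order the indices lexicographically. The resulting order is uniform. Note that $\Lambda\ge2$, and put $J=\lceil2\Lambda\rceil\le\frac52\Lambda$.

*Step 1: a martingale representation.* Except with probability $\binom n22^{-J}\le\delta/8$, the first $J$ signs separate all indices. In that case (5) gives

$$4S=\sum_{\ell=1}^J\sum_{i=1}^ns_{i,\ell}\,\big(\mathbf e_i\mathbf h_{i,\ell}^T-\mathbf h_{i,\ell}\mathbf e_i^T\big),\qquad \mathbf h_{i,\ell}=H_\ell\mathbf e_i, \tag{13}$$

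and also $\|S\|\le JL/2$. The vector $\mathbf h_{i,\ell}$ depends only on signs at positions before $\ell$.

*Step 2: the columns are short in the norm of $H^{-1}$.* Fix $i$ and $\ell$, and let $p=2^{1-\ell}$. For $j\ne i$, let $\chi_j$ indicate that the strings of $j$ and $i$ agree before position $\ell$. The $\chi_j$ are independent with mean $p$, and
$$\mathbf h_{i,\ell}=pH\mathbf e_i+(1-p)\mathbf e_i+\sum_{j\ne i}(\chi_j-p)H_{ij}\mathbf e_j.$$
In the norm $\|\cdot\|_{H^{-1}}$, the first two terms contribute at most $p+(1-p)\sqrt V\le\sqrt V$. For the sum, observe that
$$\sum_jH_{ij}^2\|\mathbf e_j\|_{H^{-1}}^2\le V(H^2)_{ii}\le VL.$$
By independence, the expected norm of the sum is at most $\frac12\sqrt{VL}$. By (F3), the norm exceeds $(\frac12+\sqrt{2\Lambda})\sqrt{VL}$ with probability at most $e^{-4\Lambda}$. Since $(\frac32+\sqrt{2\Lambda})^2\le7\Lambda$, we obtain

$$\|\mathbf h_{i,\ell}\|_{H^{-1}}^2\le a:=7\Lambda VL\qquad\text{for all }i\le n,\ \ell\le J, \tag{14}$$

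except with probability $nJe^{-4\Lambda}\le\delta/8$.

*Step 3: one spectral scale.* Fix $t>0$ and let $G=(H+tI)^{-1}$, so that $G\preceq H^{-1}$ and $G\preceq I/t$. Put $\mathbf u_i=G^{1/2}\mathbf e_i$ and $\mathbf v_{i,\ell}=G^{1/2}\mathbf h_{i,\ell}$. Define the Hermitian matrix
$$X_{i,\ell}=\mathrm i\,(\mathbf u_i\mathbf v_{i,\ell}^T-\mathbf v_{i,\ell}\mathbf u_i^T)$$
if $\|\mathbf h_{i,\ell}\|^2_{H^{-1}}\le a$, and let $X_{i,\ell}=0$ otherwise. In the first case,
$$X_{i,\ell}^2\preceq2\|\mathbf v_{i,\ell}\|^2\mathbf u_i\mathbf u_i^T+2\|\mathbf u_i\|^2\mathbf v_{i,\ell}\mathbf v_{i,\ell}^T\preceq2a\,\mathbf u_i\mathbf u_i^T+2V\mathbf v_{i,\ell}\mathbf v_{i,\ell}^T.$$
Summing over $i$, we have for every outcome
$$\sum_iX_{i,\ell}^2\preceq2aG+2VG^{1/2}H_\ell^2G^{1/2}\preceq\nu I,\qquad \nu:=\frac{2(a+VL^2)}t.$$

Let $X=\sum_{\ell\le J}\sum_is_{i,\ell}X_{i,\ell}$. Apply (F2) conditionally to the positions $J,J-1,\dots,1$ in turn. This gives $\mathbb E\operatorname{tr}e^{\tau X}\le ne^{J\nu\tau^2/2}$ for all $\tau>0$. The spectrum of $X$ is symmetric about zero, since $X$ is $\mathrm i$ times a real skew matrix. Markov's inequality with the best $\tau$ therefore gives

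$$\|X\|^2\le4J\nu\Lambda \tag{15}$$

except with probability $ne^{-2\Lambda}$. When (13) and (14) hold, $X=4\mathrm i\,G^{1/2}SG^{1/2}$.

*Step 4: all scales.* Use Step 3 for each $t=2^j\mu\le1/V$, $j=0,1,\dots$. By (3), there are at most $1+\log_2n\le\Lambda$ such values. So (15) holds for all of them except with probability $n\Lambda e^{-2\Lambda}\le\delta/4$. Assume that none of the exceptional events occurs. Let $\mathbf z\in\mathbb C^n$ be a unit vector, and put $h=\|\mathbf z\|_H^2\ge\mu$.

If $h\le1/V$, choose the scale with $t\le h<2t$. Then $|\mathbf z^*S\mathbf z|\le\frac14\|X\|(h+t)\le\frac12\|X\|h$, and so
$$|\mathbf z^*S\mathbf z|^2\le2J\Lambda(a+VL^2)\frac{h^2}t\le4J\Lambda(a+VL^2)\,h\le10\,VL(L+7\Lambda)\Lambda^2\,h.$$

If $h>1/V$, then $|\mathbf z^*S\mathbf z|^2\le J^2L^2/4\le\frac14J^2L^2Vh$, which is smaller than the same bound. □

### 4.2 Linear Convergence and Acceleration

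Theorem 4.1 gives $\beta\le75VL^2\Lambda^3$. On its event, the number

$$\bar\sigma=18\,L\sqrt{\mu V}\,\Lambda^{3/2} \tag{16}$$

is therefore admissible. Substituting $\bar\sigma$ into Theorems 3.3 and 3.4 proves the main result.

**Theorem 4.2** *Let $H\succ0$ have unit diagonal, and draw the order once, uniformly at random. With probability at least $1-\delta$, the bounds (9) and (12) hold with $\sigma=\bar\sigma$, simultaneously for all $\mathbf c$, $g$, $\omega$ and $\mathbf x^{[0]}$. In particular:*

*(a). For $\omega=2/(1+2\bar\sigma)$, the bound (9) holds with*
$$N=36\,L\sqrt{V/\mu}\;\Lambda^{3/2}.$$

*(b). For $\omega=1$, the bound (9) holds with $N=(1+2\bar\sigma)^2/(4\mu)$. If also $\bar\sigma\lceil\log_2n\rceil<1$, then*
$$\frac{2\mu}{(1+4\bar\sigma)^2}\le1-\rho(T_1)\le\frac{2\mu}{1-\bar\sigma\lceil\log_2n\rceil}.$$

Take $\delta=1/n$. If $\mu VL^2\log^5n\to0$, part (b) gives $1-\rho(T_1)=(2+o(1))\mu$.

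Compare this with CD that samples each coordinate independently and uniformly, on a problem with $g=0$. Over $n$ steps its mean error is multiplied by $(I-\omega H/n)^n$. Started on a lowest eigenvector, its root mean square error after $k$ passes is therefore at least $(1-\omega\mu/n)^{nk}$ times the initial error. So under the same smallness condition, the fixed shuffled order is asymptotically at least twice as fast at $\omega=1$. Relaxation can at most double the speed limit of independent sampling, whereas with a fixed order it gives part (a).

### 4.3 The LASSO and Comparison with ISTA

Let $A$ in (1) have any shape and columns $A_i$ of unit norm, and let $\lambda>0$. All minimizers have the same residual, and they vanish outside the equicorrelation set
$$\mathcal E=\{i:\ |A_i^T(\mathbf b-A\mathbf x^\star)|=\lambda\}$$
[Tibshirani, 2013]. If $A_{\mathcal E}$ has independent columns, the minimizer is unique.

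**Theorem 4.3** *Suppose that $|\mathcal E|\ge2$ and that $A_{\mathcal E}$ has independent columns. Compute $\mu,L,V,\bar\sigma$ and $T_\omega$ from $A_{\mathcal E}^TA_{\mathcal E}$, with $|\mathcal E|$ in place of $n$. With probability at least $1-\delta$ over the order, (12) holds with $\sigma=\bar\sigma$, and for every $\omega\in(0,2)$ and every start there is a pass $k_0$ with the following properties.*

*(a). For $k\ge k_0$, the iterates vanish outside $\mathcal E$, and (9) holds with $\sigma=\bar\sigma$ and with $\mathbf x^{[k_0]}$ as the starting point.*

*(b). If $x_i^\star\ne0$ for all $i\in\mathcal E$ (strict complementarity), then $\mathbf y_{\mathcal E}^{[k+1]}=T_\omega\mathbf y_{\mathcal E}^{[k]}$ for $k\ge k_0$.*

**Proof.** The objective is coercive, so by (7) the iterates are bounded and $\Delta\to0$. By (6) and the closedness of $\partial g$, every limit point is a minimizer. Hence $\mathbf x^{[k]}\to\mathbf x^\star$, and (6) shows that $\boldsymbol\xi\to\boldsymbol\xi^\star$.

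For $i\notin\mathcal E$, we eventually have $|\xi_i|<\lambda$, which forces $x_i=0$. From then on, the iteration is Algorithm 1 for the LASSO with matrix $A_{\mathcal E}$. The set $\mathcal E$ does not depend on the order, so the order induced on it is uniform. Theorem 4.2 now gives (12) and (a).

Under strict complementarity, the signs on $\mathcal E$ are eventually those of $\mathbf x^\star$. Then $\boldsymbol\xi_{\mathcal E}=\boldsymbol\xi^\star_{\mathcal E}$, and (6) gives (b). □

Under strict complementarity, the final regime of ISTA has the matrix $I-A_{\mathcal E}^TA_{\mathcal E}/\|A\|^2$ [Tao *et al.*, 2015, Lemma 4.3]. Its spectral radius is $1-\mu/\|A\|^2$. So if $|\mathcal E|\to\infty$ and $\mu VL^2\log^5|\mathcal E|\to0$, then with probability tending to one,

$$\frac{1-\rho_{\rm CD}}{1-\rho_{\rm ISTA}}=(2+o(1))\,\|A\|^2. \tag{17}$$

This quantifies the advantage of CD with no probabilistic model for $A$ or $\mathbf b$.

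## 5 Examples

### 5.1 Matrices with small $\mu V$

Suppose that the spectral projector of $H$ onto the eigenvalues below $t$ has diagonal entries at most $\epsilon$. Then $\mu V\le\epsilon+\mu/t$.

For a concrete family, let $H$ be a symmetric circulant with unit diagonal whose sorted eigenvalues are of order $(j/n)^p$, for a fixed $p>0$. Its entries may have mixed signs. Here $L=O(1)$, $\mu\asymp n^{-p}$ and $V=\operatorname{tr}(H^{-1})/n$. Thus $V$ has order $1$, $\log n$ or $n^{p-1}$ for $p<1$, $p=1$ or $p>1$, respectively.

By Theorem 4.2(b), shuffled Gauss-Seidel has $1-\rho\asymp n^{-p}$ with high probability. By Theorem 4.2(a), tuned relaxation needs, up to logarithms, at most $n^{p/2}$ passes if $p\le1$ and $n^{p-1/2}$ passes if $p>1$. These upper bounds hold with any separable convex penalty.

### 5.2 Stieltjes matrices

For this class no shuffle is needed. Theorem 3.3 extends Kahan's square-root rate to a global bound for constrained problems, such as discretized obstacle problems.

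**Proposition 5.1** *If $H\succ0$ has nonpositive off-diagonal entries, then $\beta\le\frac12$ in every order. For $\alpha=\sqrt{8\mu}$, the bound (9) holds with $N\le6/\sqrt\mu$.*

**Proof.** Write $z_j=r_je^{\mathrm i\varphi_j}$ with $r_j\ge0$. For $i<j$, put $w_{ij}=-H_{ij}r_ir_j\ge0$ and $\varphi_{ij}=\varphi_i-\varphi_j$. Since $\mathbf r^TH\mathbf r\ge0$, we have $\sum w_{ij}\le\frac12\|\mathbf z\|^2$ and
$$\|\mathbf z\|_H^2=\mathbf r^TH\mathbf r+2\sum w_{ij}(1-\cos\varphi_{ij})\ge\sum w_{ij}\sin^2\varphi_{ij}.$$
Also $|\mathbf z^*S\mathbf z|\le\sum w_{ij}|\sin\varphi_{ij}|$, so the Cauchy-Schwarz inequality gives $\beta\le\frac12$. The bound on $\sum w_{ij}$ gives $L\le2$ as well. Hence $\sigma=\sqrt{8\mu}$ is admissible. □

### 5.3 A matching lower bound

**Proposition 5.2** *Let $q\ge4$ be an integer, $v\ge64$ and $0<\mu\le1/v$. There is a matrix $H\succ0$ of size $q+\lceil1/\mu\rceil$, with unit diagonal, smallest eigenvalue $\mu$, $L\in[q/2,q]$ and $V\in[v/2,v]$, such that for every order and every $\omega\in(0,2)$,*
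$$1-\rho(T_\omega)\le\frac{C}{L}\sqrt{\frac\mu V}.$$
*Also $1-\rho(T_1)\le C/(VL^2)$. Here $C$ is an absolute constant.*

**Proof.** We first describe a matrix of size $r$ with unit diagonal and all other entries equal to $s$. Let $\mathbf u=\mathbf 1/\sqrt r$ and $\Pi=I-\mathbf u\mathbf u^T$. The matrix equals $a\Pi+b\,\mathbf u\mathbf u^T$ with $a=1-s$ and $b=1+(r-1)s$. It is invariant under permutations, so we may use the natural order. Then
$$S=\Pi S\Pi+(S\mathbf u)\mathbf u^T-\mathbf u(S\mathbf u)^T,\qquad \|S\mathbf u\|^2=\frac{s^2(r^2-1)}{12}.$$
Summing a geometric series shows that $(e^{2\pi\mathrm ijk/r})_j$ is an eigenvector of $\Pi S\Pi$ with eigenvalue $-\frac{\mathrm is}2\cot(\pi k/r)$, for $1\le k<r$. Hence $Z=Z_0+Z_1$, where $Z_0=\alpha H^{-1}+\Pi S\Pi/a$ is normal with eigenvalues
$$\frac\alpha b\qquad\text{and}\qquad\frac1a\Big(\alpha-\frac{\mathrm is}2\cot\frac{\pi k}r\Big),$$
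and $\|Z_1\|=\|S\mathbf u\|/\sqrt{ab}$.

Let $H$ be the direct sum of two such blocks. For any order, $T_\omega$ is the direct sum of the iteration matrices of the blocks.

*First block.* Take $r=q$ and $s=1-1/v$. This is the matrix of [Sun and Ye, 2021]. It has $a=1/v$ and $b\in[q/2,q]$, and the diagonal entries of its inverse lie in $[v/2,v]$.

Let $\zeta_0$ be the eigenvalue of $Z_0$ with $k=1$. Since $\cot x-\cot2x=1/\sin2x$, its imaginary part differs from zero, and from those of all other eigenvalues, by at least $sqv/(4\pi)$. On the other hand,
$$\|Z_1\|\le\frac{sqv}{\sqrt{6qv}}<\frac{sqv}{8\pi}.$$
By (F4), $Z$ has an eigenvalue with $|\operatorname{Im}\zeta|\ge qv/(16\pi)$. Its real part is at most $\alpha v$. The second bound in (11) gives

$$1-\rho(T_\omega)\le\frac{2(16\pi)^2\alpha}{vq^2}. \tag{18}$$

*Second block.* Take $r=\lceil1/\mu\rceil$ and $s=-(1-\mu)/(r-1)$. It has $b=\mu$ and $1\le a\le2$, and the diagonal entries of its inverse are at most $2$. So $H$ has the stated parameters.

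Here $\|Z_1\|\le1/(2\sqrt\mu)$. The eigenvalue $\alpha/\mu$ of $Z_0$ is at distance at least $\alpha/(2\mu)$ from the others. If $\alpha>2\sqrt\mu$, then (F4) gives an eigenvalue with $\operatorname{Re}\zeta\ge3\alpha/(4\mu)$. By (11),

$$1-\rho(T_\omega)\le\frac{4\mu}{3\alpha}. \tag{19}$$

Use (18) for $\alpha\le q\sqrt{\mu v}$ and (19) for larger $\alpha$ to get the first claim. The second claim is (18) with $\alpha=\frac12$. □

In this example $\log n=O(\log(L/\mu))$. Thus Theorem 4.2(a) is optimal up to logarithms as a bound in $\mu$, $L$ and $V$, even against the best order. The second claim shows that Young's law can fail once $\mu VL^2$ exceeds a constant.

### 5.4 The reported LASSO rates

Table 1 of [Tao *et al.*, 2015] includes a $128\times1024$ Gaussian design with sparsity $25$ and $\lambda=5$, for which the ISTA rate is $0.996$. After normalizing the columns, one expects $\|A\|^2\approx(1+\sqrt8)^2\approx14.7$. Formula (17) then suggests a CD rate near $0.88$, and the reported rate is $0.892$. This is only a rough consistency check. The published rates are rounded, and the constants in (16) are too large for our theorems to cover an instance of this size.

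## 6 Conclusion

We bounded the global rate of relaxed cyclic CD through one constant, which measures the quadratic form of the skew part of the Gauss-Seidel splitting. For every positive definite matrix, a single random shuffle makes this constant at most $VL^2$ up to logarithms, with high probability. Tuned relaxation then needs about $L\sqrt{V/\mu}$ passes with any separable convex penalty, and this is the correct worst-case order. When $\mu VL^2\log^5n$ is small, the same estimate determines the Gauss-Seidel rate to first order.

The tuned parameter depends on $\mu$, $L$ and $V$, and we have not optimized the logarithms or the constants. For a LASSO with more columns than rows, our bounds begin only after the coordinates outside $\mathcal E$ have vanished. They say nothing about the length of the earlier regimes.
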